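# Dynamic Probing for Short-Lived Intrusions: One Extra Slot of Persistence Gives Logarithmic Weak Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—An intrusion detection system (IDS) can probe and repair $K$ of the $N$ components of a network in each of $T$ slots. Attacks follow an arbitrary sequence fixed in advance, and each abnormal component has a fixed cost of at most one per slot. Liu, Zhao, and Swami observed that if intrusions last until they are repaired, the regret against the best fixed set of components can be far below the $\sqrt T$ of the non-stochastic bandit. We ask how long intrusions must last for this to happen. Suppose that their lifetimes are independent, that each reaches a second slot with probability at least $\rho$, and that the IDS knows $\rho$ and $T$. For $K\le N/2$ and $KT\ge N$, we show that the minimax weak regret is, up to absolute constants, $(N/\sigma)\ln(e\sigma^2KT/N)$, where $\sigma=\max\{\rho,\sqrt{N/(KT)}\}$. In particular, raising every lifetime from one slot to two lowers the order in $T$ from $\sqrt T$ to $\log T$. Longer lifetimes, even infinite ones, do not lower it further under worst-case costs.**

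***Index Terms*—Intrusion detection, dynamic probing, persistence, non-stochastic multi-armed bandit, minimax regret.**

## I. Introduction

An IDS that cannot watch a whole network must decide where to look. The value of a probe depends on how long intruders stay. If an intrusion ends within the slot in which it begins, a probe protects only that slot. If it would have continued, the probe also prevents later damage. Real intrusions often lie between the instantaneous and the permanent, since an intruder may finish its task and leave, or may be removed by a routine restart.

### A. Dynamic Probing When Intrusions Expire

Liu, Zhao, and Swami [1] introduced a model in which attacks form an arbitrary deterministic sequence and an attacked component incurs cost until it is probed. One of their criteria is *weak regret*, the excess cost over a genie who knows the attacks but must watch the same $K$ components throughout. They state that weak regret can be made to grow arbitrarily slowly, and they contrast this with the $\sqrt T$ order of the non-stochastic multi-armed bandit (MAB) [2].

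The two models are the ends of one scale. Give each intrusion a lifetime, after which it disappears without repair. Lifetime one gives the MAB, and infinite lifetime gives the model of [1]. *Where between them does the $\sqrt T$ disappear?*

One might expect that long lifetimes are needed. In [1], a single attack on a component that the genie does not watch costs the genie for the rest of the horizon. With lifetime two it costs the genie two slots, and the cumulative costs of different fixed sets can cross as often as in the MAB.

Nevertheless, two slots suffice. Let the costs lie in $[0,1]$, and let the attack sequence be fixed in advance. Let the lifetimes be independent, each being at least two with probability at least $\rho$. For $KT\ge N$, define

$$\sigma=\max\Big\{\rho,\sqrt{\frac{N}{KT}}\Big\},\qquad \Phi=\frac N\sigma\,\ln\frac{e\sigma^2KT}{N}. \tag{1}$$

We prove three results.

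1. For $K\le N/2$, every policy has worst-case weak regret $\Omega(\Phi)$ (Theorem 1).
2. For every $K<N$, a randomized policy that knows $\rho$ and $T$ has weak regret $O(\Phi)$ (Theorem 2). It needs no other knowledge of the lifetimes.
3. Whatever the lifetimes are, some costs and attacks force weak regret $\Omega(N\log T)$, provided that $K\le N/2$ and $T\ge\max\{N^2,256\}$ (Theorem 3).

For $\rho\le\sqrt{N/(KT)}$, the rate $\Phi$ is the familiar $\sqrt{NKT}$ of the MAB with $K$ plays [2], [3]. Above this threshold, the persistence $\rho$ plays the role of the gap in a stochastic bandit, although the attacks are arbitrary and the components may be tied. The case $\rho=1$ allows the attacker to choose every lifetime in advance, as long as it is at least two.

### B. Related Work

The closest work is [1]. Its weak-regret statement (Theorem 4 there, given without proof) concerns infinite lifetimes. Our Theorem 3 shows that with unequal costs, an arbitrarily slow order cannot hold uniformly over attack sequences. This does not conflict with reading that statement for one fixed sequence as $T\to\infty$. Probing under stochastic attacks is studied in [4], and probe schedules that minimize detection time are studied in [5].

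General bandit results do not give a logarithmic bound here. With lifetime two, the cost of a slot depends on the last two actions. For arbitrary costs of this kind, the optimal regret is $T^{2/3}$ up to logarithmic factors [6], [7]. Path-length bounds [8]–[10] scale with the square root of the total variation of the rewards, and this variation can be linear in $T$ under any bounded lifetime. Bounded or logarithmic regret is possible when the player earns the best of several probed arms while the comparator holds only one [11], [12]. Here the IDS has no more probes than the genie.

Our policy borrows several ideas. Centering the estimates at a recent observation and favoring a recently successful arm come from Bubeck, Li, Luo, and Wei [9]. Paying for the variance of learning with the surplus of the better of two samples appears in [11], [12]. The regularizer combines features of the log-barrier, as used in [8], with the entropy of $1-p$ used in [13]. Upward-biased reward estimates go back to Exp3.P [2]. The new step is to show that persistence pays for the temporal variation that remains in a path-length analysis.

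## II. Problem Statement

Component $n$ has a cost $c_n\in[0,1]$ and an unknown deterministic attack sequence $a_n(t)\in\{0,1\}$. An attack at time $t$ has a lifetime $L_n(t)\in\{1,2,\dots,\infty\}$. The lifetimes are independent of each other and of the randomization of the IDS. They need not be identically distributed, and they may be deterministic. We call them *$\rho$-persistent* if $\Pr(L_n(t)\ge2)\ge\rho$ for all $n$ and $t$.

In each slot the IDS probes $K$ components. Let $u_n(t)=1$ if $n$ is probed at time $t$, and $u_n(t)=0$ otherwise. The state $x_n(t)$ is $1$ (abnormal) if there is an $s\le t$ such that

$$a_n(s)=1,\qquad s+L_n(s)>t,\qquad u_n(\tau)=0\ \text{ for } s\le\tau<t,$$

and it is $0$ otherwise. A probe reveals $x_n(t)$ and repairs the component. The IDS receives no other feedback. The cost incurred is $C_n(t)=c_nx_n(t)(1-u_n(t))$. With infinite lifetimes, this is the cost process of [1].

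Let $h_n(t)$ be the state that component $n$ would have if it were never probed. Then $a_n(t)\le x_n(t)\le h_n(t)$, and $x_n(t)=a_n(t)$ whenever $u_n(t-1)=1$. The weak regret of a policy $\pi$ is

$$R^\pi(T)=\max_{|G|=K}\ \mathbb E\sum_{t=1}^T\Big[\sum_{n=1}^N C_n(t)-\sum_{n\notin G}c_nh_n(t)\Big].$$

The genie thus knows the attacks and the distributions of the lifetimes. If the lifetimes are deterministic, it knows everything. The *minimax weak regret* is the supremum over cost vectors of $\inf_\pi\sup R^\pi(T)$, where the inner supremum is over attack sequences and $\rho$-persistent lifetimes.

Write $r_n(t)=c_nx_n(t)$, and let $\mathbf 1_G$ be the indicator vector of $G$. The regret against $G$ in slot $t$ equals

$$\langle \mathbf 1_G-u(t),\,r(t)\rangle-\sum_{n\notin G}c_n\big(h_n(t)-x_n(t)\big). \tag{2}$$

The first term is ordinary bandit regret for the rewards $r(t)$. The second is a credit for earlier repairs.

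## III. Order-Optimal Weak Regret under Partial Persistence

We first prove the lower bound. We then describe a policy, called Sample-Compare-Return (SCR), and show that it attains this bound. Throughout the section $KT\ge N$, so that $\sigma\le1$.

### A. A Lower Bound on Regret

**Theorem 1.** *Let $K\le N/2$ and $KT\ge N$. Let each lifetime be $2$ with probability $\rho$ and $1$ otherwise. There are costs in $\{1/2,1\}$ for which every policy has $R^\pi(T)\ge\Phi/1152$ on some attack sequence.*

*Proof:* Take $K$ *anchors* of cost $1/2$ that are attacked in every slot. All other components have cost $1$. Among them, form $K$ disjoint groups of size $m=\lfloor N/K\rfloor-1$, so that $N/3\le Km\le N$. Any remaining components are never attacked. Put

$$\Delta=\frac\sigma4,\qquad \alpha_0=\frac{1/2-\Delta}{1+2\rho},\qquad \alpha_1=\frac12+\Delta .$$

Independently in each group, with probability $1/2$, one uniformly chosen member is made a *target*. All other group members are *ordinary*. In each slot, independently, a target is attacked with probability $\alpha_1$ and an ordinary component with probability $\alpha_0$. It suffices to bound the regret averaged over this construction.

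Fix the targets. Let $G$ consist of the targets together with enough anchors, and let $T_n$ be the number of probes of $n$. We compare the IDS with $G$ on each kind of component.

- On the anchors, the IDS pays $1/2$ for each probe placed elsewhere. The genie pays $T/2$ for each target.
- On a target $n$, the IDS pays at least $\alpha_1\mathbb E(T-T_n)$ in expectation. The genie pays nothing.
- On an ordinary component, let $w_n(t)=a_n(t)\mathbb 1\{L_n(t)=2\}$, with $w_n(0)=u_n(0)=0$. Then
$$h_n(t)-C_n(t)\le u_n(t)a_n(t)+u_n(t-1)w_n(t-1)+(1-u_n(t-1))u_n(t)w_n(t-1).$$
In each product, the probing factor does not depend on the attack bit or lifetime that it multiplies. The expected saving of the IDS is therefore at most $\alpha_0(1+2\rho)\mathbb ET_n=(1/2-\Delta)\mathbb ET_n$.

Adding these, the expected regret is at least

$$\Delta\Big[\sum_{n\text{ target}}\mathbb E(T-T_n)+\sum_{n\text{ ordinary}}\mathbb ET_n\Big]. \tag{3}$$

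Now fix one group and condition on the targets of the other groups. Let $P_0$ be the law of the probes and observations when this group has no target, and $P_n$ the law when its target is $n$. Put $\tau_n=\mathbb E_0T_n$.

Since $\alpha_1-\alpha_0\le2\Delta+\rho\le3\sigma/2$ and $\alpha_1\in[1/2,3/4]$, the Bernoulli divergence satisfies

$$\mathrm{kl}(\alpha_0,\alpha_1)\le\frac{(\alpha_1-\alpha_0)^2}{\alpha_1(1-\alpha_1)}\le12\sigma^2 .$$

Condition on the lifetimes, the randomization of the policy, and the attacks on components other than $n$. These have the same law in both cases. A probe of $n$ at time $t$ reveals at most the two bits $a_n(t-1)$ and $a_n(t)$. The chain rule and data processing give $\mathrm{KL}(P_0\|P_n)\le24\sigma^2\tau_n$.

The Bretagnolle–Huber inequality [15, Theorem 14.2] states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$. We apply it to $E=\{T_n\ge T/2\}$ and use $P_0(E)\le2\tau_n/T$ to obtain

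$$\mathbb E_n(T-T_n)\ge\frac T4e^{-24\sigma^2\tau_n}-\tau_n .$$

The left side is nonnegative, so it is also at least half of the right side. Let $\tau$ be the average of $\tau_n$ over the group, and put $s=24\sigma^2\tau$ and $Y=\sigma^2T/m$. By Jensen's inequality, the average contribution of the group to (3) is at least

$$\frac\Delta2\Big[m\tau+\frac T8e^{-s}-\frac\tau2\Big]\ \ge\ \frac{\Delta m}{96\sigma^2}\big(s+Ye^{-s}\big)\ \ge\ \frac{m}{384\sigma}(1+\ln Y).$$

Summing over the $K$ groups, with $Km\ge N/3$ and $Y\ge\sigma^2KT/N$, proves the theorem. ∎

### B. The SCR Policy

The policy learns a vector $p$ of probing probabilities. Its estimates are noisy when components differ from one another, and also when they change over time. It earns back the first kind of noise by occasionally returning to the better of two recent probes. It earns back the second by giving a small bonus to a component that it finds abnormal in one slot and healthy in the next.

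The parameters are

$$\beta=\frac{\sigma}{10},\quad \theta=\frac{\beta}{20},\quad \eta=\frac{\theta}{600},\quad \varepsilon=\frac1{\sigma^2T},\quad \gamma=\frac1{\sigma T}.$$

Note that $\gamma\le\varepsilon\le K/N$. Define

$$g(p)=p(1-p)(p+\varepsilon),\qquad \varphi(p)=\int_{1/2}^p\frac{ds}{g(s)} .$$

The function $\varphi$ is an increasing bijection from $(0,1)$ to $\mathbb R$.

To *sample from* a vector $q\in[0,1]^N$ with sum $K$, we use systematic sampling [14]. Lay half-open intervals of lengths $q_n$ end to end on $[0,K)$, and draw $\xi$ uniformly from $[0,1)$. Select the components whose intervals contain one of $\xi,\xi+1,\dots,\xi+K-1$. This selects exactly $K$ components, and it includes $n$ with probability $q_n$. Among consecutive intervals of total length $Z$, at most $\lceil Z\rceil$ are selected.

Time is divided into $M=\lfloor T/3\rfloor$ rounds of three slots, and any leftover slots are played arbitrarily. Round $j$ has a vector $p=p^j$ and a scalar baseline $b=b^j$. Initially $p^1_n=K/N$ and $b^1=0$. A round with slots $t,t+1,t+2$ proceeds as follows.

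**Sample.** At time $t$, probe a set $A$ sampled from $p$. Put

$$Z=\sum_{n\notin A}p_n=\sum_{k\in A}(1-p_k),\qquad \mu_k=\frac{1-p_k}{Z}\quad(k\in A).$$

The baseline for the next round is $b^{j+1}=\sum_{k\in A}\mu_kr_k(t)$.

**Compare.** At time $t+1$, probe a set $A'$ sampled afresh from $p$, with the components outside $A$ placed consecutively. Put

$$z=\mathbf 1_A+\frac12\sum_{k\in A}\ \sum_{n\in A'\setminus A}\mu_k\,\mathbb 1\{r_n(t+1)>r_k(t)\}\,\big(\mathbf 1_{\{n\}}-\mathbf 1_{\{k\}}\big). \tag{4}$$

The entries of $z$ sum to $K$. They lie in $[0,1]$ because $\sum_k\mu_k=1$ and $\mu_k|A'\setminus A|\le\mu_k(Z+1)\le2$.

**Return.** At time $t+2$, probe a set sampled from $(1-\theta)p+\theta z$.

The policy then updates $p$. Let $q(s)$ be the vector sampled from in slot $s$. With $u(0)=x(0)=0$, define the score

$$y_n(s)=r_n(s)+\beta c_n\,u_n(s-1)\,x_n(s-1)\,(1-x_n(s)).$$

It lies in $[0,c_n]$, and the IDS knows it whenever $u_n(s)=1$. Set

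$$\hat y^j_n=\sum_{s=t}^{t+2}\frac{u_n(s)}{q_n(s)}\big(y_n(s)-b\big),\qquad p_n^{j+1}=\max\Big\{\gamma,\ \varphi^{-1}\big(\varphi(p_n)+\eta\hat y^j_n-\lambda\big)\Big\}, \tag{5}$$

where $\lambda$ is chosen so that the entries sum to $K$. Such a $\lambda$ exists by continuity, since $N\gamma\le K<N$. All iterates lie in $[\gamma,1)^N$.

### C. The Regret Analysis

**Theorem 2.** *Let $1\le K<N$ and $KT\ge N$. For all costs in $[0,1]$, all deterministic attack sequences, and all $\rho$-persistent lifetimes, the SCR policy tuned to $\rho$ and $T$ satisfies*

$$R^\pi(T)\le3\cdot10^5\,\Phi .$$

*For $K\le N/2$, the minimax weak regret is therefore $\Theta(\Phi)$.*

We have not tried to optimize the constant. The proof uses five lemmas, for which we first fix notation.

Fix the genie's set $G$. By (2), the leftover slots add at most $2K$ to the regret, so we consider only $t\le3M$. Write $p(t)$ and $b(t)$ for the values in the round containing $t$, and put $v_n(t)=p_n(t)(1-p_n(t))$.

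Let $\mathcal F_t$ be generated by all the lifetimes and by the policy's random draws before slot $t$. Then $x(t)$, $y(t)$, $p(t)$, $q(t)$, and $b(t)$ are $\mathcal F_t$-measurable, and

$$\mathbb E[u(t)\mid\mathcal F_t]=q(t)\ge p(t)/2 .$$

For $t<3M$, define the *drop* and *flip* indicators

$$d_n(t)=x_n(t)\big(1-a_n(t+1)\big),\qquad f_n(t)=|a_n(t+1)-x_n(t)| .$$

Both are $\mathcal F_t$-measurable, because the attacks are fixed in advance. We have

$$y_n(t+1)=r_n(t+1)+\beta c_nu_n(t)d_n(t). \tag{6}$$

If $f_n(t)=0$, then $x_n(t+1)=x_n(t)$ and $y_n(t+1)=r_n(t)$.

The analysis relates the following quantities. Each sum runs over all indices for which its terms are defined.

$$
\begin{aligned}
V&=\mathbb E\sum_{t,n}v_n(t)\,|y_n(t)-b(t)| &&\text{(estimation noise)},\\
\Lambda&=\mathbb E\sum_{t}\|p(t+1)-p(t)\|_1&&\text{(movement)},\\
F&=\mathbb E\sum_{t,n}c_nv_n(t)f_n(t)&&\text{(flips)},\\
W&=\mathbb E\sum_{t,n}c_nv_n(t)d_n(t)&&\text{(drops)},\\
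Q&=\mathbb E\sum_t\sum_{n\notin G}c_nu_n(t)d_n(t)&&\text{(probed drops outside }G),\\
B&=\mathbb E\sum_t\sum_{n\notin G}c_n\big(h_n(t)-x_n(t)\big)&&\text{(repair credit)}.
\end{aligned}
$$

Finally, let $\Gamma=\mathbb E\sum_j\Gamma_j$, where the *disagreement* in a round $j$ with first slot $t$ is

$$\Gamma_j=\sum_{k\in A}\sum_{n\notin A}\mu_k\,p_n\,|r_n(t)-r_k(t)| .$$

The first lemma bounds the regret of the update (5) in terms of the noise.

**Lemma 1.** *We have $\Lambda\le8\eta V$ and*

$$\mathbb E\sum_t\langle\mathbf 1_G-p(t),y(t)\rangle\le\frac N\eta\Big(1+\ln\Big(1+\frac{\sigma^2KT}N\Big)\Big)+\frac{2N}\sigma+8\eta V .$$

*Proof:* Consider one round, and write $p,p',\hat y$ for $p^j,p^{j+1},\hat y^j$. Define $\tilde p_n$ by $\varphi(\tilde p_n)=\varphi(p_n)+\eta\hat y_n$, and put $\delta_n=2\eta g(p_n)|\hat y_n|$. Since $|\hat y_n|\le4/p_n$ and $\varepsilon/p_n\le1/\sigma$,

$$\delta_n\le8\eta(1+1/\sigma)\,p_n(1-p_n)\le p_n(1-p_n)/5 .$$

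On $[p_n-\delta_n,p_n+\delta_n]$ we thus have $g\le(6/5)^3g(p_n)\le2g(p_n)$. So $\varphi$ changes by at least $\eta|\hat y_n|$ over each half of this interval, and

$$|\tilde p_n-p_n|\le2\eta g(p_n)|\hat y_n| . \tag{7}$$

If $\lambda\ge0$, then $p'_n\le\max\{\gamma,\tilde p_n\}$, so $(p'_n-p_n)^+\le|\tilde p_n-p_n|$ for all $n$. If $\lambda\le0$, then $p'_n\ge\tilde p_n$, so $(p_n-p'_n)^+\le|\tilde p_n-p_n|$ for all $n$. As $p$ and $p'$ have equal sums, either case gives $\|p'-p\|_1\le2\|\tilde p-p\|_1$.

Conditionally on the start of the round, $\mathbb E|\hat y_n|\le\mathbb E\sum_s|y_n(s)-b|$, with $s$ ranging over the round. Together with (7) and $g(p_n)\le2p_n(1-p_n)$, this yields $\Lambda\le8\eta V$.

For the regret bound, let

$$D(w,p)=\sum_n\int_{p_n}^{w_n}\frac{w_n-s}{g(s)}\,ds$$

be the Bregman divergence associated with $\varphi$. Let $w\in[\gamma,1]^N$ have sum $K$. By (5), $\eta\hat y_n+\varphi(p_n)-\varphi(p'_n)\le\lambda$, with equality unless $p'_n=\gamma$. Hence $\langle w-p',\eta\hat y+\varphi(p)-\varphi(p')\rangle\le0$. The three-point identity gives

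$$\eta\langle w-p,\hat y\rangle\le D(w,p)-D(w,p')+\big[\eta\langle p'-p,\hat y\rangle-D(p',p)\big].$$

As a function of $p'$, the bracket is maximized at $\tilde p$. By (7), it is at most

$$2\eta^2\sum_ng(p_n)\hat y_n^2\le8\eta^2\sum_n\big(p_n(1-p_n)+\varepsilon\big)|\hat y_n| .$$

We sum over rounds and take expectations. The baseline cancels because $w$ and $p$ have equal sums, so

$$\mathbb E\sum_t\langle w-p(t),y(t)\rangle\le D(w,p^1)/\eta+8\eta V+8\eta\varepsilon NT .$$

The last term is at most $N/\sigma$.

Put $\kappa=K/N$ and choose $w=(1-\gamma/\kappa)\mathbf 1_G+(\gamma/\kappa)p^1$. Replacing $w$ by $\mathbf 1_G$ on the left costs at most $\gamma NT=N/\sigma$. By convexity, $D(w,p^1)\le D(\mathbf 1_G,p^1)$, and

$$D(\mathbf 1_G,p^1)=K\int_\kappa^1\frac{ds}{s(s+\varepsilon)}+(N-K)\int_0^\kappa\frac{ds}{(1-s)(s+\varepsilon)}\le N+N\ln\Big(1+\frac\kappa\varepsilon\Big).$$

Since $\kappa/\varepsilon=\sigma^2KT/N$, the lemma follows. ∎

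The second lemma traces the noise to disagreements and drops.

**Lemma 2.** *We have $V\le9\Gamma+5F+3\Lambda+N$ and $F\le2W+\Lambda+N$.*

*Proof:* Let $s$ be the first slot of a round $j<M$. Write $r=r(s)$ and $b'=b^{j+1}=\sum_{k\in A}\mu_kr_k$. By convexity,

$$\sum_{n\notin A}p_n|r_n-b'|\le\Gamma_j,\qquad \sum_{k\in A}(1-p_k)|r_k-b'|\le Z\sum_{k,k'\in A}\mu_k\mu_{k'}|r_k-r_{k'}|\le2\Gamma_j .$$

The last step averages $|r_k-r_{k'}|\le|r_k-r_n|+|r_n-r_{k'}|$ over $n\notin A$ with weights $p_n/Z$. Therefore $\sum_nv_n(s)|r_n-b'|\le3\Gamma_j$.

For $t$ in round $j+1$, we have $|y_n(t)-r_n(s)|\le c_n\sum_{\tau=s}^{t-1}f_n(\tau)$. Also,

$$v_n(t)\le\min\{v_n(s),v_n(t)\}+|p_n^{j+1}-p_n^j|,$$

and $|y_n(t)-b'|\le1$. It follows that

$$\sum_nv_n(t)|y_n(t)-b'|\le\|p^{j+1}-p^j\|_1+3\Gamma_j+\sum_{\tau=s}^{t-1}\sum_nc_nv_n(\tau)f_n(\tau).$$

When we sum over $t$, each $\tau$ occurs at most five times. The first round contributes at most $3N/4$ to $V$. This proves the first inequality.

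Checking the four values of $(x_n(t),a_n(t+1))$ shows that

$$f_n(t)\le2d_n(t)+x_n(t+1)-x_n(t).$$

Since $p(1-p)$ is $1$-Lipschitz, summation by parts gives

$$\sum_tv_n(t)\big(x_n(t+1)-x_n(t)\big)\le1+\sum_t|p_n(t+1)-p_n(t)| .$$

Multiplying by $c_n$ and summing over $n$ proves the second inequality. ∎

The third lemma shows that the Return step turns disagreement into gain.

**Lemma 3.** $\ \mathbb E\sum_t\langle u(t)-p(t),r(t)\rangle\ge\theta(\Gamma/4-4F)$.

*Proof:* Consider round $j$ with first slot $t$, and let $\mathbb E_t$ denote expectation given $\mathcal F_t$. The first two slots contribute zero. The third contributes $\theta\,\mathbb E_t\langle z-p,r(t+2)\rangle$.

Let $\chi_n$ indicate that $x_n(t)$, $a_n(t+1)$, and $a_n(t+2)$ are not all equal. It is $\mathcal F_t$-measurable, and $\chi_n\le f_n(t)+f_n(t+1)$. If $\chi_n=0$, then $x_n$ is constant during the round, whatever is probed. Write $r=r(t)$, $v=v(t)$, and $X=\sum_nc_nv_n\chi_n$.

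We first bound $\mathbb E_t|z_n-p_n|$. We have $\mathbb E_t|\mathbf 1_A(n)-p_n|=2v_n$. The expected mass added to coordinate $n$ in (4) is at most $\frac12\Pr(n\in A'\setminus A\mid\mathcal F_t)=v_n/2$. Given $A$, the mean of $|A'\setminus A|$ is $Z$, so the expected mass removed is at most $\frac12p_n(1-p_n)=v_n/2$. Thus $\mathbb E_t|z_n-p_n|\le3v_n$, and

$$\mathbb E_t\langle z-p,\,r(t+2)-r\rangle\ge-3X .$$

Next, since $|r_n(t+1)-r_n|\le c_n\chi_n$,

$$\mathbb 1\{r_n(t+1)>r_k\}(r_n-r_k)\ge(r_n-r_k)^+-c_n\chi_n .$$

Using $\mathbb E_t\mathbf 1_A=p$ and averaging over $A'$, we get

$$\mathbb E_t\langle z-p,r\rangle\ge\frac12\,\mathbb E_t\sum_{k\in A}\sum_{n\notin A}\mu_kp_n(r_n-r_k)^+-\frac X2 .$$

The signed sum $\sum_{k\in A}\sum_{n\notin A}\mu_kp_n(r_n-r_k)$ equals $\langle p-\mathbf 1_A,r\rangle$, which has mean zero. The sum of the positive parts therefore has mean $\mathbb E_t\Gamma_j/2$. So the round contributes at least $\theta(\mathbb E_t\Gamma_j/4-4X)$. The expected total of $X$ over all rounds is at most $F$. ∎

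The fourth lemma accounts for the bonus. Inside $G$, the bonus favors the genie's own components and lowers the regret. Outside $G$, it has a price.

**Lemma 4.** $\ \mathbb E\sum_t\langle\mathbf 1_G-p(t),\,r(t)-y(t)\rangle\le2\beta Q-\beta W/2+\beta\Lambda$.

*Proof:* By (6), the left side equals

$$\beta\,\mathbb E\sum_{t,n}c_nu_n(t)d_n(t)\big(p_n(t+1)-\mathbf 1_G(n)\big).$$

Split $W=W_{\rm in}+W_{\rm out}$ according to whether $n\in G$. Recall that $d_n(t)$ is $\mathcal F_t$-measurable and that $q_n(t)\ge p_n(t)/2$.

For $n\in G$, replace $p_n(t+1)$ by $p_n(t)$, at a total cost of at most $\beta\Lambda$. The resulting terms sum to at most $-\beta W_{\rm in}/2$. The terms with $n\notin G$ sum to at most $\beta Q$. Since $Q\ge W_{\rm out}/2$, this is at most $2\beta Q-\beta W_{\rm out}/2$. ∎

The last lemma charges that price to the repair credit. It is the only step that uses persistence.

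**Lemma 5.** $\ \sigma Q\le5B+2\sigma\Lambda+N/\sigma$.

*Proof:* If $\sigma>\rho$, then $\sigma^2=N/(KT)$, and $\sigma Q\le\sigma KT=N/\sigma$. So assume that $\sigma=\rho$.

Let $o_n(t)=h_n(t)-a_n(t)$. It is determined by the attacks and lifetimes, and $o_n(1)=0$. We have

$$u_n(t)d_n(t)\le u_n(t)a_n(t)\big(1-a_n(t+1)\big)+u_n(t)o_n(t).$$

Accordingly $Q\le Q_1+Q_2$, where $Q_1$ and $Q_2$ are the expected sums of the two terms on the right, weighted by $c_n$, over $t$ and $n\notin G$.

If the first term equals one and $L_n(t)\ge2$, then $h_n(t+1)-x_n(t+1)=1$. The lifetime $L_n(t)$ affects no state before slot $t+1$, so it is independent of $u_n(t)$. Hence $\rho Q_1\le B$.

For $Q_2$, note that $z\le\mathbf 1_A+\mathbf 1_{A'}$. Given the start of a round, $n$ is therefore probed in any one of its slots with probability at most $2p_n$. Thus

$$
\begin{aligned}
\mathbb E[u_n(t)o_n(t)]&\le2\,\mathbb E[p_n(t)o_n(t)]\\
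&\le2\,\mathbb E[p_n(t-1)o_n(t)]+2\,\mathbb E|p_n(t)-p_n(t-1)|\\
&\le4\,\mathbb E[u_n(t-1)o_n(t)]+2\,\mathbb E|p_n(t)-p_n(t-1)|
\end{aligned}
$$

for $t\ge2$. A probe at $t-1$ makes $x_n(t)=a_n(t)$, so $u_n(t-1)o_n(t)\le h_n(t)-x_n(t)$. Hence $Q_2\le4B+2\Lambda$, and $\rho Q\le5B+2\rho\Lambda$. ∎

*Proof of Theorem 2:* By (2), the regret against $G$ is at most

$$\mathbb E\sum_t\Big[\langle\mathbf 1_G-p(t),y(t)\rangle+\langle\mathbf 1_G-p(t),r(t)-y(t)\rangle-\langle u(t)-p(t),r(t)\rangle\Big]-B+2K .$$

Lemma 5 gives $2\beta Q\le B+4\beta\Lambda+N/(5\sigma)$. Let $H=(N/\eta)\big(1+\ln(1+\sigma^2KT/N)\big)$. By Lemmas 1, 3, and 4, the regret is at most $H+5N/\sigma+U$, where

$$U=8\eta V+5\beta\Lambda-\frac\beta2W-\frac\theta4\Gamma+4\theta F .$$

We apply the second inequality of Lemma 2 with $\beta=20\theta$, and then the first:

$$
\begin{aligned}
U&\le8\eta V+\frac{21}4\beta\Lambda-\theta\Big(\frac\Gamma4+F\Big)+\frac{\beta N}4\\
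&\le8\eta V+\frac{21}4\beta\Lambda-\frac\theta{36}(V-3\Lambda-N)+\frac{\beta N}4\\
&\le8\eta V+\Lambda-\frac\theta{36}V+N .
\end{aligned}
$$

Since $\Lambda\le8\eta V$ and $16\eta\le\theta/36$, we get $U\le N$. Finally, $\eta=\sigma/120000$, and $1+\ln(1+Y)\le2\ln(eY)$ for $Y\ge1$. Thus $H\le240000\,\Phi$, and the regret is at most $H+6N/\sigma\le3\cdot10^5\,\Phi$. ∎

## IV. Weak Regret under Longer Lifetimes

Theorem 1 uses lifetimes of at most two, so it leaves open whether longer lifetimes allow a smaller order. The next result rules this out for unequal costs. It applies in particular to the model of [1].

**Theorem 3.** *Let $K$ components have cost $1/2$, and let the others have cost $1$. Fix any lifetimes and any policy, and let $R$ be its largest weak regret over attack sequences. Then*

$$R\ge\frac{N-K}4\Big\lfloor\log_4\frac T{4R+1}\Big\rfloor .$$

*In particular, $R=\Omega(N\log T)$ if $K\le N/2$ and $T\ge\max\{N^2,256\}$.*

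*Proof:* In the sequences below, a component that is attacked once is attacked in every later slot, so the lifetimes play no role.

In the base sequence, the $K$ cheap components are always attacked and the others never are. The genie pays nothing, and each probe of an expensive component costs the IDS $1/2$. In particular, $R\ge0$.

Fix an expensive component $n$ and an integer $\tau>4R$ with $4\tau\le T$. Modify the base sequence by attacking $n$ in every slot after $\tau$. A genie that watches $n$ and $K-1$ cheap components pays $1/2$ per slot. After time $\tau$, the IDS pays at least $1/2$ per slot, and at least $1$ in any slot in which it does not probe $n$.

Let $E$ be the event that $n$ is not probed during $(\tau,4\tau]$. It has the same probability under both sequences, since the observations agree until such a probe. Therefore

$$R\ge-\frac\tau2+\frac{3\tau}2\Pr(E),$$

which gives $\Pr(E)\le1/2$.

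Take $\tau=4^i(\lfloor4R\rfloor+1)$ for $0\le i<\lfloor\log_4(T/(4R+1))\rfloor$. The intervals $(\tau,4\tau]$ are disjoint. On the base sequence, each of the $N-K$ expensive components is probed in each interval with probability at least $1/2$. This proves the inequality.

For the last claim, if $4R+1\le T^{3/4}$, the inequality gives $R\ge(N/8)\lfloor\frac14\log_4T\rfloor$. Otherwise $R\ge(T^{3/4}-1)/4=\Omega(\sqrt T\log T)$, and $\sqrt T\ge N$. ∎

Theorems 1 and 2 with $\rho=0$, Theorem 2 with $\rho=1$, and Theorem 3 together answer the question of Section I.

**Corollary 1.** *Let $K\le N/2$ and $T\ge\max\{N^2,256\}$, and let every intrusion have the same lifetime $\ell$. Over costs in $[0,1]$ and deterministic attack sequences, the minimax weak regret is*

$$\Theta\big(\sqrt{NKT}\big)\ \text{ if }\ \ell=1,\qquad\qquad\Theta(N\log T)\ \text{ if }\ 2\le\ell\le\infty,$$

*with absolute constants that do not depend on $\ell$.*

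## V. Conclusion

Small weak regret in dynamic probing does not require permanent intrusions. Against attack sequences fixed in advance, one extra slot of lifetime already gives the worst-case order of the permanent model. For $K\le N/2$ and $KT\ge N$, formula (1) describes the whole transition from the bandit rate as the survival probability grows. We leave open whether this rate can be attained without knowing $\rho$, and what the sharp rate is when $K>N/2$.
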